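# Sharp limits on the frequency scaling of voltage noise in passive dendritic trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The power spectrum of the membrane potential of cortical neurons falls off as $1/f^\alpha$ with $\alpha\simeq2.5$. Bédard and Destexhe concluded from simulations that standard cable theory cannot give $\alpha<3$, and introduced a non-ideal membrane capacitance. We determine how low the exponent of the standard model can be. We consider independent, exponentially decaying synaptic currents on trees with comparable diameters, whose membrane area grows at most as the cube of path distance, as packing in space requires. The exponent is measured across a frequency band, in the limit of wide bands at a fixed packing constant. For uniformly distributed synapses, the lowest exponent at any site is exactly $5/2$, and a binary tree of constant diameter attains it. For arbitrarily distributed synapses, the exponent is at least $3$ outside a vanishing fraction of the membrane. We determine the largest possible exceptional fraction up to a constant factor. The first limit follows from an explicit inequality, with an optimal constant, which holds for both ideal and non-ideal cables. Thus morphology alone can produce the observed exponent, but only at exceptional recording sites.

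## 1 Introduction

Cable theory predicts how dendrites filter synaptic currents [1], and the power spectral density (PSD) of the membrane potential provides a test of it. Recordings *in vivo* give an exponent close to 2.5 [2,3]. Bédard and Destexhe [3] obtained about 4 in a ball-and-stick model and 3.2 to 3.4 in four reconstructed cells. They inferred that the standard model has a floor at 3, and went below it by placing a resistance in series with the membrane capacitance.

Pettersen et al. [4] later solved the ball-and-stick model with distributed inputs. They found that the cable asymptotically adds 2, 2.5 or 3 to the exponent of the input, and proposed that the observed spectra come from $1/f$ channel noise. Both studies concern particular shapes, so neither determines what an arbitrary morphology can achieve.

Related questions have been studied for diffusion on graphs. Symmetric trees can imitate three-dimensional space [5], including the decay of its heat kernel [6], and our example is a tree of this kind. Polynomial volume growth bounds the heat kernel from below, up to a logarithm [7]. On limits of planar graphs of bounded degree, Lee [8, Theorem 1.7] showed that the return probability at a large even time $t$ is at least of order $\delta/t$, outside a fraction $O(\delta^{0.1})$ of the vertices. This is the closest antecedent of our result on typical sites, and we borrow its strategy of cutting the graph into pieces. Return probabilities, however, describe only uniformly distributed synapses, and that estimate does not give the true size of the exceptional set.

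Here we optimize over all trees that satisfy a three-dimensional packing condition. Both the measured value $5/2$ and the proposed floor $3$ turn out to be exact wide-band thresholds of the standard model. The first applies to the most favorable site under uniform input, and the second to typical sites under any spatial distribution of input.

## 2 Materials and Methods

A neuron is a finite tree $T$ of cables with sealed ends. Some nodes may carry an isopotential compartment, such as the soma. The specific capacitance $C_m$, the time constant $\tau_m$ and the axial resistivity $R_i$ are uniform. The diameter $d$ is piecewise smooth and positive.

We fix an angular frequency $\omega_2$ and measure path length $X$ in the local unit $\ell=\sqrt{d/(4R_iC_m\omega_2)}$. Membrane area is the measure $m$, equal to $a\,dX$ on the cables, with $a\propto d^{3/2}$, plus a point mass at each compartment. Norms and inner products are those of $L^2(m)$, and $B(x,r)$ is the closed ball for path distance. Away from sources,

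$$(aV')'=z\,aV,\qquad z=\frac{\kappa^2}{\omega_2\tau_m},\qquad \kappa^2=1+\frac{i\omega\tau_m}{1+i\omega\tau_M}.$$

Here $\tau_M$ is the Maxwell-Wagner time of [3]. The standard model has $\tau_M=0$. In both models $\operatorname{Re}z>0$.

Let $Q_s(f)=\int a|f'|^2dX+s\int|f|^2dm$ on continuous functions of finite energy, and let $L\ge0$ be the self-adjoint operator of $Q_0$. The transfer impedance $G_z(x,y)$ is the symmetric kernel of $(L+z)^{-1}$.

Synapses are independent Poisson sources of current, with an instantaneous rise and a common decay time $\tau_S$. Their distribution, weighted by rate and squared amplitude, is a finite nonzero measure $\nu$. The input is *uniform* if $\nu=m$. Up to a constant factor, the PSD at $x$ is

$$S_x(\omega)=\frac{H_x(z)}{1+\omega^2\tau_S^2},\qquad H_x(z)=\int|G_z(x,q)|^2\,d\nu(q).$$

**Bands.** A *band* is an interval $[\omega_1,\omega_2]$ with $\omega_1\ge\max(1/\tau_m,1/\tau_S)$ and $W=\omega_2/\omega_1\ge2$. In the standard model its ends correspond to

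$$z_1=\varepsilon+i/W,\qquad z_2=\varepsilon+i,\qquad 0<\varepsilon\le1/W .$$

We define the exponent $\alpha_x$ by $S_x(\omega_1)/S_x(\omega_2)=W^{\alpha_x}$, and the fall-off due to the cable by $D_x=H_x(z_1)/H_x(z_2)$. Then

$$W^{\alpha_x-2}\le D_x\le2W^{\alpha_x-2}.\tag{1}$$

**Packing.** We fix $K\ge40$. A tree is *packed* if it contains a path of length 2 and, in a suitable unit of area,

$$1\le a\le K,\qquad m(B(x,r))\le Kr^3\quad(x\in T,\ r\ge1).\tag{2}$$

The area of a cylinder is $4/d$ times its volume. Hence (2) holds for tubes in space with bounded overlap, diameters in a fixed positive range and a soma of bounded size. The constant $K$ depends on these bounds and on $\ell$, but not on the size or branching pattern of the tree. Below, $c$ and $C$ denote positive constants that depend only on $K$.

**Elementary properties.** For $z=|z|e^{i\theta}$ with $|\theta|\le\pi/2$, and $\mu\ge0$,

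$$\frac{|z|+\mu}{\sqrt2}\le|z+\mu|\le|z|+\mu,\qquad \operatorname{Re}\frac{e^{i\theta/2}}{z+\mu}\ge\frac1{\sqrt2\,(|z|+\mu)}.\tag{3}$$

Expanding in real eigenfunctions of $L$ gives

$$1\le\frac{\|G_z(x,\cdot)\|}{\|G_{|z|}(x,\cdot)\|}\le\sqrt2,\qquad \frac1{\sqrt2}\le\frac{|G_z(x,x)|}{G_{|z|}(x,x)}\le\sqrt2 .\tag{4}$$

For real $s>0$, the kernel $G_s(x,\cdot)$ is positive, decreases with $s$, and has integral $1/s$. The axial current through a point equals $s\int G_s(x,\cdot)\,dm$ over the part of the tree beyond that point. This current is therefore at most 1, and decreases along every path leaving $x$.

Finally, $G_s(x,x)=\sup_f f(x)^2/Q_s(f)$. In a packed tree, we may test with $f=(1-\operatorname{dist}(x,\cdot))_+$, or restrict $Q_1$ to a path of length 1 starting at $x$. This gives

$$G_s(x,x)\ge\frac1{(1+s)K},\qquad G_1(x,x)\le\coth1 .\tag{5}$$

## 3 Results

We first bound the voltage noise of any ideal or non-ideal cable. We then obtain the lowest exponent of the standard model, first at the most favorable site and then at typical sites.

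### 3.1 A lower bound on voltage noise

**Theorem 1.** *Let $r_*=\sqrt3\,\pi/2$. For any tree with uniform input, any site $x$ and any $z$ with $\operatorname{Re}z>0$,*

$$H_x(z)\ \ge\ \frac1{|z|^2\;m\big(B(x,r_*/\sqrt{|z|})\big)} .\tag{6}$$

*The statement is false if $r_*$ is replaced by a smaller constant.*

An isopotential cell of area $A$ has $H=1/(|z|^2A)$. Thus every site is at least as noisy as a single compartment made of all the membrane within $r_*/|\kappa|$ space constants of it.

#### 3.1.1 Derivation of the bound

We use the finite propagation method [9], which has also served for heat kernel lower bounds [10], with a cosine of the kind found in Chebyshev extremal problems [11]. Put $s=|z|$, $r=r_*/\sqrt s$, and

$$F(k)=-\cos\sqrt{\pi^2+r^2k^2},\qquad \varphi(k)=\frac{F(k)}{k^2+s}.$$

The function $F$ is even, entire, of exponential type $r$, and bounded by 1 on the real axis. Moreover $F(0)=1$ and $F(\pm i\sqrt s)=-\cos(\pi/2)=0$. So $\varphi$ is entire of type $r$ and integrable. By the Paley-Wiener theorem,

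$$\varphi(\sqrt L)=\frac1{2\pi}\int_{-r}^r\hat\varphi(t)\cos(t\sqrt L)\,dt .$$

Solutions of $u_{tt}+Lu=0$ propagate at speed at most 1, because the energy flux $2a|u_tu'|$ is at most the energy density $a(u_t^2+u'^2)$ and the nodes conserve energy. Hence $(\varphi(\sqrt L)\psi)(x)=0$ for every $\psi$ of finite energy that vanishes near $B(x,r)$.

Let $g=G_s(x,\cdot)$ and $u=F(\sqrt L)g$. Since $\langle u,\psi\rangle=(\varphi(\sqrt L)\psi)(x)$, the function $u$ is supported in $B(x,r)$. Since $L1=0$, its integral is $F(0)/s=1/s$. Also $\|u\|\le\|g\|$. The Cauchy-Schwarz inequality gives $s^{-2}\le m(B(x,r))\|g\|^2$, and (6) follows from (4).

#### 3.1.2 Optimality of the radius

Take $z=1$ and $r<l<r_*$. To a soma $o$ of area 1, attach a cable of length $l$ with $a=\delta a_0$, where

$$a_0=\sin^{-4}\theta,\qquad\theta=\theta_0+X/\sqrt3,\qquad\theta_0=\pi/2-l/\sqrt3>0 .$$

End the cable with a compartment of area $\Lambda$, which lies outside $B(o,r)$. The voltage there is at most $1/\Lambda$. As $\Lambda\to\infty$, this end becomes grounded and its contribution to $H_o$ vanishes.

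The function $v=\cos\theta/\cos\theta_0$ solves $(a_0v')'=a_0v$ with $v(0)=1$ and $v(l)=0$. Its end current is $J=-a_0v'(l)=1/(\sqrt3\cos\theta_0)$. By conservation of current, in the limit $\Lambda\to\infty$,

$$H_o(1)\,m(B(o,r))\le\frac{(1+\delta\int a_0v^2)(1+\delta\int a_0)}{(1+\delta\int a_0v+\delta J)^2}=1+\delta\Big[\int a_0(1-v)^2-2J\Big]+O(\delta^2).$$

Since $0\le1-v\le1-\cos\theta$,

$$\int a_0(1-v)^2dX\le\sqrt3\int_0^{\pi/2}\frac{d\theta}{(1+\cos\theta)^2}=\frac2{\sqrt3}<2J .$$

So (6) with radius $r$ fails for small $\delta$ and large $\Lambda$. ∎

By rescaling and continuity, it also fails whenever $\arg z$ is small enough. This includes any non-ideal membrane at sufficiently high frequency.

### 3.2 Frequency scaling at the most favorable site

In the rest of the Results, and in the appendices, the capacitance is ideal.

**Theorem 2.** *For any band, any packed tree with uniform input and any site $x$,*

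$$\alpha_x\ \ge\ \frac52-\frac{\ln(40K)}{\ln W}.$$

*Conversely, for any band there is a packed binary tree of constant diameter, with uniform input, whose soma $o$ satisfies*

$$c\,(\omega_2/\omega)^{5/2}\le\frac{S_o(\omega)}{S_o(\omega_2)}\le C\,(\omega_2/\omega)^{5/2}\qquad(\omega_1\le\omega\le\omega_2).$$

#### 3.2.1 The limit imposed by packing

Throughout the band $|z|\le\sqrt2\,\omega/\omega_2$, so (2) and (6) give

$$H_x(z)\ge\frac1{Kr_*^3\sqrt{|z|}}\ge\frac{\sqrt{\omega_2/\omega}}{24K}.\tag{7}$$

At the upper end, $|z_2+\mu|^{-2}\le(1+\mu^2)^{-1}\le\frac{1+\sqrt2}{2}(1+\mu)^{-1}$. By (5),

$$H_x(z_2)\le\tfrac{1+\sqrt2}2\coth1<1.6 .\tag{8}$$

Hence $D_x\ge\sqrt W/(40K)$, and (1) gives the first assertion.

#### 3.2.2 A tree that attains the limit

Let $\mathcal A_R$ be the arbor with $a=1$ that starts as one stem and ends at distance $R\ge2$ from its root. Every branch bifurcates at each of the distances $1,2^{1/2},2,2^{3/2},\dots$ smaller than $R$. The number $n(\rho)$ of branches at distance $\rho$ satisfies

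$$\max(1,\rho^2)\le n(\rho)\le2\max(1,\rho^2).\tag{9}$$

For $1\le r\le R$, the area within distance $r$ of the root is therefore between $r^3/3$ and $r^3$. Let $T(R,R')$ consist of $\mathcal A_R$ and $\mathcal A_{R'}$ attached to a soma $o$ of area 1. This tree is packed (Appendix 3).

On each arbor, $g=G_s(o,\cdot)$ is a decreasing function of $\rho$ alone. Fix $1\le r\le R$. Since $\int g\,dm=1/s$, we have $g(r)\le3/(sr^3)$ on $\mathcal A_R$. Since the total axial current is at most 1, we have for $\rho\le r$

$$g(\rho)-g(r)\le\int_\rho^r\frac{d\rho'}{n(\rho')}\le\frac2{\max(1,\rho)}.$$

Split $g$ into $\min(g,g(r))$ and $(g-g(r))_+$. On $\mathcal A_R$, their squared norms are at most $g(r)/s$ and $8r$. Thus

$$\int_{\mathcal A_R}g^2\,dm\le\frac6{s^2r^3}+16r,\qquad g(o)\le2+\frac3{sr^3}.\tag{10}$$

The same bounds hold for $\mathcal A_{R'}$ with $1\le r\le R'$.

Now take $R=R'=2\sqrt W$, $s=\omega/\omega_2\le|z|$ and $r=s^{-1/2}$. By (4) and (10), $H_o(z)\le C\sqrt{\omega_2/\omega}$ throughout the band. Together with (7), this proves the second assertion. ∎

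#### 3.2.3 An example in the experimental band

As a numerical illustration, take the parameters of [3]: $C_m=1\ \mu\mathrm F/\mathrm{cm}^2$, $R_i=2\ \Omega\,\mathrm m$, $\tau_m=5$ ms, $\tau_S=10$ ms and a soma of radius 7.5 µm. Attach four arbors of diameter 1 µm, which bifurcate at $25\cdot2^{j/2}$ µm for $j=0,\dots,5$ and end at 200 µm. The total area is about 74,000 µm².

Measure lengths in space constants (250 µm), and admittances relative to the input conductance of a semi-infinite branch. The soma has admittance $0.9\kappa^2$. A branch of length $l$, whose two daughters each have admittance $Y$, has admittance

$$\kappa\,\frac{2Y+\kappa\tanh\kappa l}{\kappa+2Y\tanh\kappa l}.$$

Starting from $Y=0$ at the tips, the total admittance $Y_o$ is $26.3+5.73i$ at 100 Hz and $27.4+15.5i$ at 400 Hz.

For uniform input, $H_o=-\operatorname{Im}G_z(o,o)/\operatorname{Im}z$, which is proportional to $\operatorname{Im}Y_o/(\omega|Y_o|^2)$. This gives $D_o=2.03$. The source spectrum falls by a factor 15.63, so $\alpha_o=2.49$ across the band that was used in [3] to fit $\tau_M$.

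### 3.3 Frequency scaling at typical sites

We next ask how much of a neuron can have a shallow spectrum. Define the fraction

$$\Phi(h)=\frac{m\{x:D_x\le h\}}{m(T)}.$$

**Theorem 3.** *There are constants $c,C,h_0$, depending only on $K$, such that the following holds for every band.*

*(a) For every packed tree, every synaptic distribution $\nu$ and every $h\ge2$,*

$$\Phi(h)\le C\,\frac{h}{W\sqrt{\ln h}} .$$

*For every $h\ge h_0$, some packed tree and some $\nu$ give $\Phi(h)\ge c\min\{1,\ h/(W\sqrt{\ln h})\}$.*

*(b) For every packed tree with uniform input and every $h\ge2$,*

$$\Phi(h)\le C\,\frac{h^2}{W^2\ln h}.$$

*For every $h\ge h_0\sqrt W$, some packed tree with uniform input gives $\Phi(h)\ge c\min\{1,\ h^2/(W^2\ln h)\}$.*

The upper bounds are proved in Appendices 1 and 2, and the examples are given in Appendix 3. The restriction on $h$ in (b) is necessary, because $\Phi(h)=0$ for $h<\sqrt W/(40K)$.

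By (1), for fixed $0<\delta<1$, the sites with $\alpha_x\le3-\delta$ occupy a fraction $O(W^{-\delta}/\sqrt{\ln W})$ of the membrane, wherever the synapses are placed. For uniform input this bound is squared.

The theorem also gives the correction to the exponent 3. Take $h$ to be a small multiple of $W\sqrt{\ln W}$ in (a). For large $W$, at least half of the membrane then satisfies

$$\frac{S_x(\omega_1)}{S_x(\omega_2)}\ge c\,W^3\sqrt{\ln W}.\tag{11}$$

Appendix 3 gives a tree on which the reverse inequality, with $C$ in place of $c$, holds at every site.

Finally, (a) with $h=h_0$ gives sites with $\alpha_x\le2+C/\ln W$. The assumption of uniform input therefore cannot simply be dropped from Theorem 2.

## 4 Discussion

We have determined the lowest wide-band exponents of the standard cable model on packed trees:

| | Most favorable site | Typical site |
|---|---|---|
| Uniform input | $5/2$ | $3$ |
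| Arbitrary input distribution | $2$ | $3$ |

The lower bound 2 is shown in Appendix 1.

The floor proposed in [3] thus fails as a statement about every neuron, but holds for most of the membrane of every packed neuron. A somatic exponent of 2.5 does not by itself imply a non-ideal capacitance. It arises with ideal capacitors when the dendrites fill space around the soma, and under uniform input no packed morphology does better.

The two mechanisms differ in where they act. In a non-ideal cable with $\omega_1\ge1/\tau_M$, the modulus $|\kappa^2|$ increases by at most a factor $\sqrt2$ across the band. For uniform input, (3) then gives $D_x\le4$ at *every* site of every tree. With ideal capacitors, shallow spectra are confined to a small part of a packed tree. Recordings from several dendritic sites should therefore be more informative than the somatic exponent alone.

These results do not show that cortical neurons use the geometric mechanism. Our trees keep their diameter at each bifurcation, whereas real dendrites usually become thinner, and the reconstructed cells of [3] gave exponents above 3.

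The constants in Theorems 2 and 3 are not optimized, and they give no useful numerical restriction over a band as narrow as 100 to 400 Hz. Inequality (6) has no such limitation and can be evaluated on any reconstruction. Its radius is optimal over all phases of $\kappa^2$, although a smaller one may suffice at a given nonzero phase. Correlated inputs and active conductances are outside the model.

## Appendix 1: Voltage attenuation in a packed tree

In this appendix we compare the two ends of the band, and use the comparison to eliminate the synaptic distribution.

### Input admittance of a subtree

Fix a point $p$ inside a cable, and a direction. Let $L_p$ be the operator on the part of the tree beyond $p$, grounded at $p$. Denote its eigenvalues by $\mu_k>0$ and its orthonormal eigenfunctions by $\psi_k$. The voltage profile with value 1 at $p$ is $v_z=1-z(L_p+z)^{-1}1$. The input admittance has the classical Foster expansion

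$$Y_p(z)=z\int v_z\,dm=\sum_kw_k\frac z{z+\mu_k},\qquad w_k=\mu_k\langle1,\psi_k\rangle^2 .$$

In particular $\operatorname{Re}Y_p\ge0$. The value $Y_p(1)$ minimizes $Q_1$ among profiles equal to 1 at $p$. Testing with $(1-\operatorname{dist}(p,\cdot))_+$ gives $Y_p(1)\le2K$. By (3), $|Y_p(z_2)|\le2Y_p(1)\le4K$.

Along a path leaving the source, $-aV'=Y_pV$. Hence, for $b$ on the path $[x,y]$ and $j=1,2$,

$$|G_{z_j}(x,y)|=|G_{z_j}(x,b)|\,t_j(b,y),\qquad t_j(b,y)=\exp\Big(-\int_b^y\frac{\operatorname{Re}Y_p(z_j)}a\,dX\Big)\le1 .\tag{12}$$

By (4) and (5), $1/(4K)\le|G_{z_2}(x,x)|\le2$. It follows that

$$|G_{z_2}(x,y)|\ge c\qquad\text{if }\operatorname{dist}(x,y)\le1 .\tag{13}$$

### Attenuation at the two ends of the band

Since $W\ge2$ and $\varepsilon\le1/2$,

$$\operatorname{Re}[Y_p(z_2)-Y_p(z_1)]=\sum_k\frac{w_k\,\mu_k(\mu_k+\varepsilon)(1-W^{-2})}{[(\mu_k+\varepsilon)^2+W^{-2}]\,[(\mu_k+\varepsilon)^2+1]}\ge\frac13\sum_k\frac{w_k\mu_k^2}{(1+\mu_k)^4}.\tag{14}$$

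In particular $t_2\le t_1$. Also $|G_{z_2}(x,x)|\le2|G_{z_1}(x,x)|$ by (4). So $D_x\ge1/4$ for every $\nu$, and $\alpha_x\ge2-\ln8/\ln W$.

Suppose now that a path of length 1 extends beyond $p$. On that path $v_1\ge e^{-2K}$, because every admittance at $z=1$ is at most $2K$. Let $f=\min(\rho,1-\rho)_+$ on the subtree, where $\rho$ is the distance to $p$. Then

$$\sum_k\frac{w_k\mu_k}{(1+\mu_k)^3}=\langle v_1,(L_p+1)^{-1}v_1\rangle\ge\frac{\langle v_1,f\rangle^2}{Q_1(f)}\ge\frac{(e^{-2K}/4)^2}{2K}.$$

By the Cauchy-Schwarz inequality, the square of the left side is at most $Y_p(1)\sum_kw_k\mu_k^2/(1+\mu_k)^4$. So the difference (14) is at least $c$. This applies along all but the last unit of any path. Hence, for some $\gamma=\gamma(K)>0$,

$$t_2(b,y)\le Ce^{-\gamma\operatorname{dist}(b,y)}\,t_1(b,y).$$

Given sites $x,y,q$, let $b$ be their median, the point common to the three paths between them. By (12) and the symmetry of $G$,

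$$|G_{z_1}(x,y)|\le|G_{z_1}(x,b)|,\qquad|G_{z_2}(y,q)|=|G_{z_2}(b,b)|\,t_2(b,y)\,t_2(b,q)\le Ce^{-\gamma\operatorname{dist}(y,q)}t_1(b,q).$$

Multiplying, and using (12) again, we obtain

$$|G_{z_1}(x,y)|\,|G_{z_2}(y,q)|\le Ce^{-\gamma\operatorname{dist}(y,q)}\,|G_{z_1}(x,q)| .\tag{15}$$

### Elimination of the synaptic distribution

Put $s=|z_1|$, so that $1/W\le s\le\sqrt2/W$. Call a site *shallow* if $D_x\le h$. We claim that, for any $\nu$, every measurable set $E$ of shallow sites satisfies

$$\iint_{E\times E}G_s(x,y)^2\,dm\,dm\le Ch\,m(E).\tag{16}$$

By (2), $\int e^{-2\gamma\operatorname{dist}(y,q)}dm(y)\le C$. Square (15) and integrate against $dm(y)\,d\nu(q)$. For shallow $x$ this gives

$$\int|G_{z_1}(x,y)|^2H_y(z_2)\,dm(y)\le CH_x(z_1)\le Ch\,H_x(z_2).$$

Divide by $H_x(z_2)$, which is positive by (12). Restrict $y$ to $E$, integrate over $x\in E$, and symmetrize in $x$ and $y$:

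$$\iint_{E\times E}|G_{z_1}(x,y)|^2\;\frac12\Big(\frac{H_y(z_2)}{H_x(z_2)}+\frac{H_x(z_2)}{H_y(z_2)}\Big)dm\,dm\le Ch\,m(E).$$

The symmetrized factor is at least 1 and can be dropped.

It remains to replace $z_1$ by $s$. With $\theta=\arg z_1$, inequality (3) gives $0\le G_s\le\sqrt2\operatorname{Re}(e^{i\theta/2}G_{z_1})$ as operators. This order survives compression to $L^2(E)$, and the Hilbert-Schmidt norm is monotone on positive operators. The kernel on the right is bounded in modulus by $\sqrt2\,|G_{z_1}|$, which proves (16).

## Appendix 2: Area of the sites with a shallow spectrum

In this appendix we prove the upper bounds of Theorem 3. The *current from $x$* means the axial current of $G_s(x,\cdot)$, with $s=|z_1|$.

### Cutting the tree

For any $A>0$, there is a set $\Sigma$ of at most $2m(T)/A$ points such that each component of $T\setminus\Sigma$ has area at most $A$ and at most two boundary points.

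To construct it, root the tree. While the remaining area is at least $A$, choose a point farthest from the root whose closed subtree has remaining area at least $A$. Each open branch beyond this point has remaining area at most $A$. Mark the point and discard the area of its subtree. This marks at most $m(T)/A$ points and leaves components of area at most $A$.

Then add the branch points of the subtree spanned by the marked points, which at most doubles their number. A component with three boundary points would contain their median, which now belongs to $\Sigma$. So no such component exists.

Call a shallow site $x$ in a component $P$ *leaky* if $s\int_PG_s(x,\cdot)\,dm\ge1/2$. If $x$ is not leaky, more than half of its current leaves $P$. Some boundary point $o\in\Sigma$ then receives at least $1/4$, so the current from $x$ is at least $1/4$ along all of $[x,o]$. We assign $x$ to such a point $o$. Shallow points of $\Sigma$ are assigned to themselves.

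### Sites assigned to one cut point

Let $E$ be the set assigned to $o$, and let $M=m(E)$. We show that

$$M\le Ch/\ln h .\tag{17}$$

Take $x,y\in E$, and suppose that the median $b$ of $x,y,o$ differs from $o$. At $b$, and on all branches at $b$ that do not contain $y$, we have $G_s(y,\cdot)=\beta\,G_s(b,\cdot)$ with $\beta=G_s(y,b)/G_s(b,b)$. The current leaving $b$ toward $o$ is at least $1/4$ for the source $y$, and at most 1 for the source $b$. So $\beta\ge1/4$.

Ohm's law along $[b,o]$ gives $G_s(x,b)\ge\operatorname{dist}(b,o)/(4K)$. Therefore

$$G_s(x,y)\ge\frac{\operatorname{dist}(b,o)}{16K},$$

which also holds trivially when $b=o$.

Let $n(\rho)$ be the number of points at distance $\rho$ from $o$, and let $M_p$ be the area of $E$ beyond such a point $p$. Put $R=(M/2K)^{1/3}$. For almost every $\rho\in[1,R]$, condition (2) gives $\sum_pM_p\ge M/2$. Hence, when $R\ge1$,

$$\iint_{E\times E}\operatorname{dist}(b,o)^2\,dm\,dm=\int_0^\infty2\rho\sum_pM_p^2\,d\rho\ge\frac{M^2}2\int_1^R\frac{\rho\,d\rho}{n(\rho)} .$$

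For $r\ge1$, condition (2) also gives $\int_r^{2r}n\,d\rho\le8Kr^3$. By the Cauchy-Schwarz inequality, each interval $[r,2r]\subset[1,R]$ contributes at least $1/(8K)$ to the last integral. Cubic growth thus makes every octave of distance contribute, which is the origin of the logarithm.

Comparing with (16), either $M<16K$ or $M\ln M\le Ch$. In both cases (17) follows. Summing over $\Sigma$, the non-leaky shallow sites occupy a fraction of the membrane at most

$$\frac{Ch}{A\ln h}.\tag{18}$$

### Leaky sites

*Uniform input.* By (4) and (8), a shallow site has $\|G_s(x,\cdot)\|^2\le2h$. Hence $s\int_PG_s(x,\cdot)\,dm\le s\sqrt{2hA}$. With $A=1/(16s^2h)$, no site is leaky, and (18) is the bound in (b).

*Arbitrary input.* Let $E$ now be the set of leaky sites in a component $P$. Since $0\le G_s\le1/s$ as an operator,

$$\frac{m(E)^2}4\le s^2\langle1_E,G_s1_P\rangle^2\le s^2\langle1_E,G_s1_E\rangle\langle1_P,G_s1_P\rangle\le s\,m(P)\,\langle1_E,G_s1_E\rangle .$$

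By (16), $\langle1_E,G_s1_E\rangle\le m(E)\sqrt{Ch\,m(E)}$. Therefore

$$m(E)\le Chs^2m(P)^2\le Chs^2A\,m(P).$$

Summing over components and adding (18), we find

$$\Phi(h)\le Ch\Big(s^2A+\frac1{A\ln h}\Big).$$

The choice $A=1/(s\sqrt{\ln h})$ gives the bound in (a). ∎

## Appendix 3: Impedance analysis of the space-filling tree

### Packing

Let $x\in T(R,R')$ be at distance $\rho$ from the soma, and let $r\ge1$. If $r\ge\rho/2$, then $B(x,r)\subset B(o,3r)$. By (9), this ball has area at most $2(18r^3+\frac13)+1\le40r^3$.

If $r<\rho/2$, the ball lies among the descendants of a single point at level $\rho-r$, and stops at level $\rho+r<3(\rho-r)$. By (9), it meets at most 18 branches at each level, so its area is at most $36r$. Thus (2) holds with $K=40$, which is all that the theorems require.

The arbor can also be placed in space. Label a path by its choices $\sigma_k=\pm1$ at the distances $2^k$, and $\sigma'_k=\pm1$ at the distances $\sqrt2\,2^k$. With $\chi(t)=\min(1,t_+)$, put

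$$\xi=\rho\sum_k\sigma_k2^{-k}\chi(\rho-2^k),\qquad\eta=\rho\sum_k\sigma_k'2^{-k}\chi(\rho-\sqrt2\,2^k).$$

Then $|\xi'|\le4$ and $|\eta'|\le5$, so the curves $(\xi,\eta,\rho)/7$ have speed between $1/7$ and 1. Summing the geometric series shows that two paths which part at $\rho_0$ are at least $\frac27\min(1,\rho-\rho_0)$ apart at level $\rho$. Coiling each branch inside a thin sleeve restores its full length. When $d/\ell$ is below a constant independent of $R$, the tubes meet only near their common nodes. The second arbor occupies the opposite half-space.

### Spectrum at dendritic sites

Let $G^\circ_z$ be the transfer impedance with the soma grounded. By superposition,

$$G_z(x,y)=G_z^\circ(x,y)+\frac{G_z(x,o)}{G_z(o,o)}\,G_z(o,y).$$

At $z=z_1$, the ratio has modulus at most 1 by (12). The eigenfunction expansion gives $\|G^\circ_{z_1}(x,\cdot)\|\le\|G_0^\circ(x,\cdot)\|$. Moreover $G_0^\circ(x,y)$ is the length of the common part of $[o,x]$ and $[o,y]$. The area beyond a point at level $\rho$ of $\mathcal A_R$ is at most $R^3/n(\rho)$. So for $x\in\mathcal A_R$,

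$$\|G_0^\circ(x,\cdot)\|^2\le\int_0^R2\rho\,\frac{R^3}{n(\rho)}\,d\rho\le R^3(1+2\ln R).$$

Apply (10) to $\mathcal A_{R'}$ with $r=R'$, and use (4) and (12). This gives

$$\sup_y|G_{z_1}(o,y)|\le C\Big(1+\frac W{R'^3}\Big),\qquad\int_{\mathcal A_{R'}}|G_{z_1}(o,\cdot)|^2dm\le C\Big(R'+\frac{W^2}{R'^3}\Big).$$

If $\nu=m$ on $\mathcal A_R$, then $H_x(z_2)\ge c$ by (13). For every $x\in\mathcal A_R$ we conclude that

$$D_x\le CR^3\Big(\ln R+\frac{W^2}{R'^6}\Big)\qquad\text{if }\nu=m|_{\mathcal A_R},\tag{19}$$

$$D_x\le CR^3\Big(\ln R+\frac{W^2}{R'^6}\Big)+C\Big(R'+\frac{W^2}{R'^3}\Big)\qquad\text{if }\nu=m.\tag{20}$$

These sites occupy a fraction at least $c\min(1,R^3/R'^3)$ of the membrane.

### Choice of the radii

Let $t\ge3$ and $R^3=8t/\ln t$.

For Theorem 3(a), take $R'^3=\max(8,\ W/\sqrt{\ln t})$. Then (19) gives $D_x\le C_1t$ on a fraction at least $c\min\{1,\ t/(W\sqrt{\ln t})\}$, for some $C_1=C_1(K)\ge1$.

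For Theorem 3(b), suppose that $t\ge3\sqrt W$, and take $R'^3=\max(8,\ W/\sqrt{\ln t},\ W^2/t)$. Then $R'\le t$. After enlarging $C_1$, (20) gives $D_x\le C_1t$ on a fraction at least $c\min\{1,\ t^2/(W^2\ln t)\}$.

Setting $t=h/C_1$ and $h_0=3C_1$ completes the proof of Theorem 3.

Finally, take uniform input and $R^3=R'^3=\max(8,\ W/\sqrt{\ln W})$. Then (20) applies to both arbors and gives $D_x\le CW\sqrt{\ln W}$ at every site. This shows that (11) is sharp. ∎
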